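# THE ARCSINE LAW OF CONCEPT ENVELOPES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A concept envelope is a $u$-dimensional subspace of an embedding, chosen to predict well while being nearly uncorrelated with its complement. Existing theory identifies this subspace when $u$ is at least the dimension of the exact envelope. For a generic covariance matrix, that is the dimension $d$ of the whole embedding. We ask what is retained when $u$ is much smaller, and answer exactly in the limit $1\ll u\ll d$ for directions with spectral densities. To leading order, the least covariance penalty that retains a fraction $r(x)$ of the variation at eigenvalue $x$ is $u^{-1}\big(\frac1{2\pi}\int\operatorname{tr}\arcsin r(x)\,dx\big)^2$. This law reduces the nonconvex Concept Envelope objective to the choice of one threshold. It gives formulas for concept retention and, under a Gaussian design, for the error of the estimator. It also determines the optimal constant, $1/16$, in the Weyl–von Neumann construction of almost invariant subspaces, and the analogue for projectors of Voiculescu's trace-class formula.

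## 1 INTRODUCTION

The envelope of a set of predictive directions is the smallest subspace that contains them and is invariant under the covariance matrix $\Sigma$ (Cook et al., 2010; 2013). Concept Envelope (Anonymous, 2026) relaxes invariance to a penalty. Over orthogonal projectors $P$ of rank $u$, it minimizes

$$\mathcal L(P)=R(P)+\lambda\,\mathcal C(P),\qquad \mathcal C(P)=\|P^\perp\Sigma P\|_F^2,\tag{1}$$

where $R(P)$ is the risk of predicting from $PX$ and $P^\perp=I-P$. The learned subspace is evaluated by its CAV Retention $\|Pv\|^2$ for unit concept vectors $v$.

Proposition 2 of that paper describes the minimizers when the exact envelope fits into $u$ dimensions. Both terms of (1) can then be minimized together, and the value of $\lambda>0$ is irrelevant. However, the exact envelope is all of $\mathbb R^d$ whenever $\Sigma$ has distinct eigenvalues and no eigenvector is orthogonal to the predictive directions. The experiments in that paper use $u\le32$ and $d=4096$. What does the objective retain when the envelope does not fit?

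**Our main observation is that the penalty limits how fast a subspace turns under the rotation $e^{it\Sigma}$, while retaining a direction with a spread-out spectrum forces it to turn.** Measuring the turn by a sum of principal angles gives a lower bound. An explicit filter bank attains it.

**Our contributions.** First, we determine the least penalty needed for every pattern of retention across the spectrum (Theorem 1). Second, we find the limiting retention of all global minimizers of (1) at the critical scale $\lambda\asymp u$, including for nonlinear predictors in Gaussian single-index models (Theorem 2). Third, we obtain the retention and error of the estimator when sample size and dimension are proportional (Corollary 2). Fourth, we determine the corresponding sharp constants for every bounded self-adjoint operator (Corollary 3).

**Relation to prior work.** The closest quantitative results come from operator theory. Von Neumann (1935) builds almost invariant subspaces by cutting a vector into spectral bins. For a uniform spectral measure on an interval of length $L$, this gives $\mathcal C=L^2/(12u)$. In the other direction, Voiculescu's formula concerns finite-rank positive contractions $A_n\uparrow I$. It says that the least limit of the trace norm $\|[A_n,T]\|_1$ is $\pi^{-1}\int m$, where $m$ is the absolutely continuous multiplicity of $T$ (Voiculescu, 1979; 2018, Section 7). In the uniform case it yields the asymptotic lower bound $L^2/(4\pi^2u)$. We show that neither constant is optimal. We know of no earlier determination of the constant for projectors, or of the cost of partial retention.

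Our proofs borrow several ideas. The first step of the lower bound is a trace-norm version of the speed limit of Mandelstam & Tamm (1945). Albeverio & Motovilov (2022) proved such a limit for the largest principal angle between subspaces, and Qiu et al. (2005) treat sums of principal angles as metrics. The last step is a Jensen argument of Berezin–Lieb type. The upper bound uses gradual rotation, as in Berg (1975). At full retention our filter is the classical root-raised-cosine pulse, a relative of Meyer's scaling function (Daubechies, 1992).

## 2 RETENTION PROFILES

**Geometric motivation.** Cut the spectrum into $u$ equal bins and keep the component of a vector $\beta$ in each bin. The resulting subspace contains $\beta$. Each basis vector is an eigenvector up to an error $O(1/u)$, so the penalty is $O(1/u)$. This suggests examining the spectrum at resolution $1/u$ and taking $\lambda$ proportional to $u$.

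**Spectral densities.** We consider a sequence of problems indexed by $n$, and suppress the index on $d,u,\lambda,\Sigma,V$ and $\delta$. The columns of $V\in\mathbb R^{d\times k}$ are the predictive and concept directions of interest, with $k$ fixed. Write $1_E(\Sigma)$ for a spectral projector. For bins $I_j=[j\delta,(j+1)\delta)$, define the matrix-valued histogram

$$F_n(x)=\delta^{-1}V^\top1_{I_j}(\Sigma)V,\qquad x\in I_j.$$

**Condition 1** (Spectral density). *The spectrum of $\Sigma$ lies in a fixed interval $[a,b]\subset(0,\infty)$, and $u\to\infty$. For some widths $\delta$ with $u\delta\to0$, the histograms $F_n$ converge in $L^1$ to a function $F\neq0$.*

The condition holds in probability in the following generic situation (Lemma 4). The eigenvalues $x_i$ are the quantiles of a density $p$, and $1\ll u\ll d$. In an eigenbasis, the rows of $\sqrt d\,V$ are independent $N(0,\Omega(x_i))$ with $\Omega$ continuous and $p\,\Omega\ne0$. Then $F=p\,\Omega$.

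**Profiles.** Let $\Pi_F(x)$ be the projector onto the range of $F(x)$. A *profile* is a measurable symmetric-matrix function $r$ with $0\preceq r\preceq\Pi_F$. Projectors $P_n$ *have profile* $r$ if

$$V^\top\varphi(\Sigma)P_nV\longrightarrow\int\varphi\,F^{1/2}rF^{1/2}\,dx\qquad\text{for every continuous }\varphi.\tag{2}$$

This determines $r$ almost everywhere. For $k=1$, $r(x)$ is the fraction of the direction's energy at eigenvalue $x$ that is retained. Taking $\varphi=1$ gives the CAV Retention of each unit column of $V$. Define

$$\mathcal A(r)=\frac1{2\pi}\int\operatorname{tr}\arcsin r(x)\,dx .$$

**Population objective.** Let $B$ consist of the first $q$ columns of $V$. The variance of $B^\top X$ explained linearly by $PX$ is

$$s(P)=\operatorname{tr}\{B^\top\Sigma(P\Sigma P)^+\Sigma B\}.$$

We treat risks $R(P)=\mathcal R(s(P))$ with $\mathcal R$ fixed and continuous. For $Y=B^\top X+\varepsilon$ with independent noise, squared loss and a linear head, $\mathcal R(s)=\text{const}-s$.

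Nonlinear predictors are also covered. Let $X\sim N(0,\Sigma)$ and $Y=h(\beta^\top X)+\varepsilon$, with $\beta^\top\Sigma\beta=1$, independent centered noise and $\mathbb EY^2<\infty$. By Mehler's formula, the least squared error over all measurable predictors is $\mathcal R(s)=\mathbb EY^2-\sum_jh_j^2s^j$. Here $h_j$ are the normalized Hermite coefficients of $h$.

## 3 A BENCHMARK WITH A FLAT SPECTRUM

Let $\Sigma$ have equally spaced eigenvalues filling an interval of length $L$, and let $\beta$ have equal coordinates in its eigenbasis. Table 1 compares rank-$u$ subspaces as $d\to\infty$ and then $u\to\infty$. The PLS entry is the limit of the squared Legendre recurrence coefficient $L^2u^2/(16u^2-4)$. The optimal entries follow from Theorem 1 and Jensen's inequality.

Table 1: Retention of $\beta$ and leading-order penalty.

| Subspace | Retention | Penalty |
|---|---|---|
| PCA | $0$ | $0$ |
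| PLS (Krylov space of $\beta$) | $1$ | $L^2/16$ |
| Spectral bins | $1$ | $L^2/(12u)$ |
| **Optimal** | $1$ | $L^2/(16u)$ |
| Spectral bins on part of the spectrum | $\rho$ | $\rho^2L^2/(12u)$ |
| **Optimal** | $\rho$ | $(\arcsin\rho)^2L^2/(4\pi^2u)$ |

**PLS does not approach separation.** Its penalty stays of constant order as $u$ grows, although its subspace eventually equals the exact envelope. Binning has the right order, but loses a factor between $4/3$ and $\pi^2/3$.

## 4 THEORETICAL ANALYSIS

We first determine the penalty needed for a given profile, and then minimize the objective. All proofs are in Appendix A.

### 4.1 The Price of Retention

**Theorem 1** (Arcsine law). *Assume Condition 1, and let $P_n$ denote projectors of rank $u$.*

*(a) If $\mathcal C(P_n)\to0$, then a subsequence has a profile.*

*(b) If $P_n$ has profile $r$, then $\liminf u\,\mathcal C(P_n)\ge\mathcal A(r)^2$.*

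*(c) For every profile $r$, there are $P_n$ with profile $r$ and $u\,\mathcal C(P_n)\to\mathcal A(r)^2$.*

The price depends on the retained fraction and not on the size of $F$. A weak spectral band therefore costs as much to retain as a strong one. When $F$ has full rank, exact predictive sufficiency costs no more than asymptotically full retention.

**Corollary 1** (Exact sufficiency). *Assume Condition 1 with $V=B$, and suppose $F(x)$ is positive definite for almost every $x\in[a,b]$. Then*

$$u\cdot\min\{\mathcal C(P):\operatorname{rank}P=u,\ PB=B\}\longrightarrow\frac{q^2(b-a)^2}{16}.$$

The lower bound comes from a nonasymptotic inequality. For $w>0$ and $y\in\mathbb R$, let

$$\chi_y(x)=\frac{\sin w(x-y)}{\sqrt{\pi w}\,(x-y)},\qquad U_yz=\chi_y\,z\quad(z\in\mathbb C^k).$$

Thus $U_y$ is an isometry from $\mathbb C^k$ into $L^2(\mathbb R;\mathbb C^k)$. We also write $x$ for the operator of multiplication by $x$.

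**Proposition 1** (Arcsine inequality). *Let $T=x\oplus T'$ on $L^2(\mathbb R;\mathbb C^k)\oplus\mathcal N$, with $T'$ bounded and self-adjoint. For every finite-rank projector $P$ with range in the domain of $T$, and every $w>0$,*

$$\|P^\perp TP\|_1\ \ge\ \frac1{2\pi}\int\operatorname{tr}\arcsin(U_y^*PU_y)\,dy .$$

For rank one, letting $w\to0$ recovers the sharp inequality $|\int\phi|^2\le2\pi\|\phi\|\,\|x\phi\|$ of Carlson (1934).

### 4.2 What the Objective Retains

Define

$$G(x)=x\,F(x)^{1/2}\begin{pmatrix}I_q&0\\0&0\end{pmatrix}F(x)^{1/2},\qquad s(r)=\int\operatorname{tr}(Gr)\,dx .$$

Let $\zeta(y)=\sqrt{1-y^{-2}}$ for $y>1$, and $\zeta(y)=0$ otherwise. For $0<\tau<\infty$, put $r_\tau=\zeta(G/\tau)$. Let $r_0(x)$ be the projector onto the range of $G(x)$, and let $r_\infty=0$.

**Theorem 2** (Minimizers are spectral threshold rules). *Assume Condition 1, $G\ne0$, and $\lambda/u\to\kappa\in(0,\infty)$. Let $P_n$ minimize (1) over rank-$u$ projectors, up to $o(1)$. Then*

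$$\mathcal L(P_n)\longrightarrow\min_{0\le\tau\le\infty}\big\{\mathcal R(s(r_\tau))+\kappa\,\mathcal A(r_\tau)^2\big\}.$$

*Every subsequence has a further subsequence with profile $r_\tau$ for a minimizing $\tau$. If $\mathcal R(s)=\mathrm{const}-s$, the whole sequence has profile $r_\tau$, where $\tau$ is the unique positive solution of $\pi\tau=\kappa\,\mathcal A(r_\tau)$.*

Consider one predictive direction $\beta$, and write $g(x)=xF_{\beta\beta}(x)$. For $0<\tau<\infty$, the CAV Retention of a unit column $v$ of $V$ satisfies

$$\|P_nv\|^2\longrightarrow\int_{g>\tau}\sqrt{1-\frac{\tau^2}{g(x)^2}}\ \frac{F_{v\beta}(x)^2}{F_{\beta\beta}(x)}\,dx .\tag{3}$$

For a linear head, the threshold solves

$$\tau=\frac{\kappa}{2\pi^2}\int_{g>\tau}\arccos\frac{\tau}{g(x)}\,dx .\tag{4}$$

A nonlinear link changes only $\tau$. A concept is retained to the extent that it aligns with $\beta$ inside narrow spectral bands carrying enough signal. A concept with $F_{v\beta}=0$ is lost entirely, even if it belongs to the exact envelope.

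### 4.3 The Estimator under a Gaussian Design

Sampling noise alone produces a spectral density. Take $n$ independent observations with $X_i\sim N(0,I_d)$ and $Y_i=\beta^\top X_i+\varepsilon_i$, where $\|\beta\|=1$ and the noise is independent $N(0,\omega^2)$. Let $\widehat P$ and the slope $\widehat w\in\operatorname{range}\widehat P$ globally minimize the empirical Concept Envelope objective. We use squared loss, an affine head, and the penalty computed from the centered sample covariance $\widehat\Sigma$.

**Corollary 2** (Retention and error of the estimator). *Suppose $d/n\to\gamma\in(0,1)$, $u\to\infty$, $u\le n^{1-c}$ for some $c>0$, and $\lambda/u\to\kappa\in(0,\infty)$. Let $p$ be the Marchenko–Pastur density of ratio $\gamma$. Put $g(x)=(x+\gamma\omega^2)p(x)$, and let $\tau$ solve (4). Then, in probability,*

$$\|\widehat P\beta\|^2\to\int\zeta(g/\tau)\,\frac{x}{x+\gamma\omega^2}\,p\,dx,\qquad
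\|\widehat w-\beta\|^2\to1-\int\zeta(g/\tau)\Big(1-\frac{\gamma\omega^2}{x}\Big)p\,dx .$$

The population penalty is identically zero in this model, so these effects come from the sample covariance. Since $g$ vanishes at both spectral edges, the fitted slope asymptotically ignores the leading principal components as well as the trailing ones.

A light penalty helps retention. The least-squares direction alone retains $\{\int(1+\gamma\omega^2/x)p\,dx\}^{-1}$ of $\beta$. By Jensen's inequality, the retention above is strictly larger for small $\kappa$.

### 4.4 Sharp Constants for Self-Adjoint Operators

**Corollary 3.** *Let $T$ be a bounded self-adjoint operator on a separable Hilbert space, and let $m$ be the multiplicity function of its absolutely continuous part. If finite-rank projectors $P_n$ converge strongly to $I$, then*

$$\liminf\|[P_n,T]\|_1\ge\frac12\int m,\qquad
\liminf\ \operatorname{rank}(P_n)\,\|P_n^\perp TP_n\|_F^2\ge\frac1{16}\Big(\int m\Big)^2 .$$

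*A single sequence attains both bounds.*

Requiring projectors therefore multiplies Voiculescu's constant by exactly $\pi/2$.

## 5 DISCUSSION

When the exact envelope is too large to keep, prediction and separation compete, and the ratio $\lambda/u$ sets the balance. The objective then preserves the part of a concept that is spectrally aligned with the predictive directions, discounted by the threshold rule (3).

Our formulas are limits for large $u$, and we do not bound their error at the small ranks used in practice. They describe global minimizers and near-minimizers, which gradient methods need not find. Condition 1 excludes isolated eigenvalues that carry a fixed share of the directions of interest. We have not determined whether $1/16$ is also the asymptotic worst-case constant over all finite matrices.

## A PROOFS

### A.1 A Common Function Space

Write $L^2=L^2(\mathbb R;\mathbb R^k)$. The correspondence $1_{I_j}(\Sigma)Vz\leftrightarrow1_{I_j}F_n^{1/2}z$ preserves inner products. It identifies the span of the vectors on the left with a space $\mathcal D_n\subset L^2$ of step functions. Thus

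$$\mathbb R^d=\mathcal D_n\oplus\mathcal N_n\subset L^2\oplus\mathcal N_n,$$

and we extend projectors by zero. If $c$ is a union of bins and $f\in\mathcal D_n$, then $1_cf$ belongs to $\mathcal D_n$ and to the range of $1_c(\Sigma)$.

Round each eigenvalue of $\Sigma$ to the midpoint of its bin. The rounded matrix $\widetilde\Sigma$ leaves $\mathcal D_n$ and $\mathcal N_n$ invariant. For $T_n=x\oplus\widetilde\Sigma|_{\mathcal N_n}$ we have

$$\|(T_n-\Sigma)f\|\le\delta\|f\|,\qquad f\in\mathbb R^d.\tag{5}$$

The Powers–Størmer inequality $\|F_n(x)^{1/2}-F(x)^{1/2}\|_F^2\le\|F_n(x)-F(x)\|_1$ shows that $F_n^{1/2}\to F^{1/2}$ in mean square. Hence, for continuous $\varphi$ and $z\in\mathbb R^k$,

$$\|\varphi(\Sigma)Vz-\varphi F^{1/2}z\|\to0.\tag{6}$$

The functions $\varphi F^{1/2}z$ span a dense subspace of $\mathcal H_F=\{f\in L^2:\Pi_Ff=f\}$. So the projector $D_n$ onto $\mathcal D_n$ satisfies

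$$D_nf\to f,\qquad f\in\mathcal H_F.\tag{7}$$

### A.2 Proof of Theorem 1

*Proof.* (a) The compressions of $P_n$ to $L^2$ are positive contractions supported on a fixed bounded interval. Pass to a weakly convergent subsequence. By (5),

$$\|[P_n,T_n]\|_{\rm op}\le2\{\mathcal C(P_n)^{1/2}+\delta\}\to0 .$$

The limit therefore commutes with $x$, so it is multiplication by a matrix function $\tilde r$ with $0\preceq\tilde r\preceq I$. By (6), the subsequence has profile $\Pi_F\tilde r\Pi_F$.

(b) Pass to a subsequence attaining the lower limit, which we may assume finite. Then $\mathcal C(P_n)\to0$. Along a further subsequence, (a) gives a weak limit $\tilde r$ with $r=\Pi_F\tilde r\Pi_F$. By Cauchy–Schwarz, (5), and Proposition 1 applied after complexification,

$$\sqrt{u\,\mathcal C(P_n)}+u\delta\ \ge\ \|P_n^\perp T_nP_n\|_1\ \ge\ \frac1{2\pi}\int\operatorname{tr}\arcsin(U_y^*P_nU_y)\,dy .$$

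For fixed $w$ and $y$, we have $U_y^*P_nU_y\to\int\chi_y^2\,\tilde r\,dx$. This is a Fejér mean of $\tilde r$, and it tends to $\tilde r(y)$ almost everywhere as $w\to\infty$. Applying Fatou's lemma twice gives $\liminf\sqrt{u\,\mathcal C(P_n)}\ge\mathcal A(\tilde r)$. Compression does not increase the decreasingly ordered eigenvalues of a positive matrix, so $\mathcal A(\tilde r)\ge\mathcal A(r)$.

(c) By Lemma 1 and (6), there are projectors of rank at most $u$ with profile $r$ and $\limsup u\,\mathcal C\le\mathcal A(r)^2$. Lemma 3 raises their rank to $u$. Part (b) then gives the limit. □

**Lemma 1** (Realizing a profile). *For every profile $r$, there are projectors $P_n$ of rank at most $u$, with range in $\mathcal D_n$, that converge weakly on $L^2$ to $r$ and satisfy $\limsup u\,\mathcal C(P_n)\le\mathcal A(r)^2$.*

*Proof.* Fix $\epsilon\in(0,1)$. Diagonalize $r(x)$ measurably and round its eigenvalues down to multiples of $\epsilon$. The result is a finite sum $r'=\sum_l\rho_le_le_l^\top$ with constants $\rho_l\in(0,1]$. The functions $e_l\in\mathcal H_F$ are pointwise orthogonal, and $|e_l|=1_{E_l}$ for measurable sets $E_l$. Put

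$$\sigma_l=\frac{\arcsin\rho_l}{2\pi},\qquad A'=\sum_l\sigma_l|E_l|\le\mathcal A(r).$$

If $A'=0$, use $P_n=0$ for this $\epsilon$. Otherwise choose $K$ so large that each $N_l=\lceil K\sigma_l\rceil$ is admissible in Lemma 2 and is at most $(1+\epsilon)K\sigma_l$. That lemma gives projectors $H_l$ on a common space $\mathbb R^M$.

Partition the line into blocks $J$ of length $\ell$, and each block into $M$ equal cells $c$. Since $u\delta\to0$, we can make every cell a union of bins and arrange that

$$u\ell\to(1+2\epsilon)KA'.$$

*Good blocks.* Let $h_l$ be the blockwise average of $|D_ne_l-e_l|^2+1_{E_l^c}$. By (7) and $\ell\to0$, we have $\|h_l-1_{E_l^c}\|_{L^1}\to0$. Choose $\eta_n\to0$ so slowly that these norms are $o(\eta_n)$. Call $(l,J)$ good if $h_l\le\eta_n$ on $J$. By Markov's inequality, the union of the blocks that are good for $l$ differs from $E_l$ by a set of measure $o(1)$.

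For a good pair and a cell $c\subset J$, put $y_{l,c}=|c|^{-1/2}1_ce_l$. Then

$$1-M\eta_n\le\|y_{l,c}\|^2\le1,\qquad\big\|y_{l,c}-|c|^{-1/2}1_cD_ne_l\big\|^2\le M\eta_n .$$

The $y_{l,c}$ are orthogonal. In each cell, apply Gram–Schmidt to the vectors $|c|^{-1/2}1_cD_ne_l$ belonging to good pairs. This gives orthonormal vectors $w_{l,c}\in\mathcal D_n$, supported in $c$, with $\|w_{l,c}-y_{l,c}\|=o(1)$ uniformly. Let $W_{l,J}$ have columns $w_{l,c}$ for $c\subset J$, and set

$$P_n=\sum_{(l,J)\text{ good}}W_{l,J}H_lW_{l,J}^\top .$$

*Rank and penalty.* There are $(|E_l|+o(1))/\ell$ good blocks for $l$. The rank is thus at most $(1+\epsilon+o(1))KA'/\ell$, which is eventually less than $u$. For an orthogonal sum $P=\sum_iP_i$,

$$\mathcal C(P)=\sum_i\|P^\perp\Sigma P_i\|_F^2\le\sum_i\mathcal C(P_i).\tag{8}$$

By Lemma 2, each good pair contributes at most $(1+\epsilon)\ell^2\sigma_l/K$. Hence $\limsup u\,\mathcal C(P_n)\le(1+\epsilon)(1+2\epsilon)A'^2$.

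*Weak limit.* Blocks are disjoint and each carries boundedly many vectors. So replacing every $w_{l,c}$ by $y_{l,c}$ changes $P_n$ by $o(1)$ in operator norm. After this replacement, the contribution of $l$ to $\langle f,P_nf'\rangle$ is

$$\sum_{J\text{ good for }l}\alpha_J(\phi)^\top H_l\,\alpha_J(\phi'),\qquad\alpha_J(\phi)=\Big(|c|^{-1/2}\int_c\phi\Big)_{c\subset J},$$

where $\phi=e_l^\top f$ and $\phi'=e_l^\top f'$. As a bilinear form in $\phi,\phi'\in L^2(\mathbb R)$, this has norm at most one. For continuous compactly supported arguments, it converges to $(\mathbf 1^\top H_l\mathbf 1/M)\int_{E_l}\phi\phi'$ by Riemann sums. By density it does so for all arguments.

Thus $P_n$ converges weakly to $\sum_l(\mathbf 1^\top H_l\mathbf 1/M)e_le_l^\top$, which is within $2\epsilon$ of $r$ in norm. The weak topology on contractions is metrizable, so a diagonal choice with $\epsilon\to0$ completes the proof. □

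**Lemma 2** (Optimal filter bank). *Let $\rho\in(0,1]$, $\sigma=(\arcsin\rho)/(2\pi)$ and $\epsilon>0$. For every large $N$, and every $M$ large enough given $N$, there is a projector $H$ on $\mathbb R^M$ of rank at most $N$ with these properties.*

*(i) $|\mathbf 1^\top H\mathbf 1/M-\rho|\le\epsilon$. If $\rho=1$, then $H\mathbf 1=\mathbf 1$.*

*(ii) Cut an interval of length $\ell$ into equal consecutive cells $c_1,\dots,c_M$. If $W$ has unit columns $w_i\in\operatorname{range}1_{c_i}(\Sigma)$, then $\mathcal C(WHW^\top)\le(1+\epsilon)\ell^2\sigma^2/N$.*

*Proof.* *The filter.* Put $\theta=\arcsin\rho$, $t=\sqrt{(1-\rho)/(1+\rho)}$, and $a_j=\sqrt\rho\,t^{|j|}$ for $j\in\mathbb Z$, with $0^0=1$. Geometric series give $\sum_ja_j^2=1$ and $\sum_ja_ja_{j+1}=\cos\theta$. Define $\phi$ through $\widehat\phi(\xi)=\int\phi(x)e^{-i\xi x}dx$ by

$$\widehat\phi(2\pi(j+s))=\frac{a_j\sin((1-s)\theta)+a_{j+1}\sin(s\theta)}{\sin\theta},\qquad0\le s\le1 .$$

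This function is continuous, real and even. As $s$ varies, the sequence on the right moves along a great circle of the unit sphere of $\ell^2(\mathbb Z)$ at speed $\theta$. Because it has unit norm, the integer translates of $\phi$ are orthonormal. Because its speed is $\theta$, Plancherel's identity gives $\|x\phi\|=\sigma$. Also $\int\phi=\sqrt\rho$. If $\rho=1$, then $\widehat\phi(2\pi j)=0$ for $j\ne0$, so $\sum_j\phi(x-j)=1$.

*Truncation.* For an integer $R\ge1$, cut the part of $\phi$ outside $[-R,R]$ into pieces on the intervals $[j,j+1]$. Translate all these pieces to $[0,1]$ and add them there. Call the resulting function $\psi$. It has the same integral and periodization as $\phi$.

Let $\epsilon_R$ be the sum of the norms of the moved pieces. Since $x\phi\in L^2$, Cauchy–Schwarz gives $\epsilon_R\to0$. We have $\|x\psi\|\le\sigma+\epsilon_R$.

Put $\psi_j=\psi(\cdot-j)$, and let $\Psi c=\sum_{R<j<N-R}c_j\psi_j$. These functions are supported in $[1,N-1]$. The integer translates of each moved piece have disjoint supports, so the singular values of $\Psi$ lie within $2\epsilon_R$ of one. Let $Q$ be the projector onto the range of $\Psi$ in $L^2[0,N]$. Using $Q^\perp x\psi_j=Q^\perp(x-j)\psi_j$, we obtain

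$$\|Q^\perp xQ\|_F\le\frac{\sqrt N(\sigma+\epsilon_R)}{1-2\epsilon_R},\qquad\|Q1\|^2=(1+O(\epsilon_R))\,\rho\,(N-2R-1).\tag{9}$$

*Exact reproduction of constants.* If $\rho=1$, adjoin the restrictions to $[0,N]$ of $g_0=\sum_{j\le R}\psi_j$ and $g_1=\sum_{j\ge N-R}\psi_j$. The enlarged projector $Q'$ fixes the constant $1$.

A unit vector $f=\Psi c+c'g_0+c''g_1$ equals $c'$ on $[0,1]$ and $c''$ on $[N-1,N]$. Hence $|c'|,|c''|\le1$ and $\|c\|=O_R(1)$. By bounded overlap of the supports,

$$Q'^\perp xf=Q'^\perp\Big\{\sum_jc_j(x-j)\psi_j+c'xg_0+c''(x-N)g_1\Big\}$$

has norm $O_R(1)$. Since $Q'-Q$ has rank two, $\|Q'^\perp xQ'\|_F^2\le\|Q^\perp xQ\|_F^2+O_R(1)$. In this case we use $Q'$ in place of $Q$. Its rank is $N-2R+1\le N$.

*Discretization.* Take $R$ large and then $N$ large, and rescale $[0,N]$ to $[0,1]$. Replace the functions in the range by their averages over $M$ equal cells. This preserves constants, and the resulting projectors converge in Frobenius norm as $M\to\infty$.

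Identify the step functions isometrically with $\mathbb R^M$. The compression of $x$ becomes $\Lambda=\operatorname{diag}((i-\frac12)/M)$. By (9), for large $M$ we obtain a projector $H$ that satisfies (i) and

$$\big(\|H^\perp\Lambda H\|_F+\sqrt N/M\big)^2\le(1+\epsilon)\sigma^2/N .$$

In (ii), let $x_0$ be the left endpoint of the interval. The columns of $\Sigma W-W(x_0I+\ell\Lambda)$ are orthogonal and have norm at most $\ell/M$. Therefore

$$\mathcal C(WHW^\top)^{1/2}\le\ell\,\big(\|H^\perp\Lambda H\|_F+\sqrt N/M\big),$$

which proves (ii). □

**Lemma 3** (Padding). *Under Condition 1, projectors $P_n$ of rank at most $u$ extend to projectors $P_n'$ of rank $u$ with $\mathcal C(P_n')\le\mathcal C(P_n)$ and $\|(P_n'-P_n)V\|_F\to0$.*

*Proof.* The support of $F_n$ has measure at most $d\delta$, and $F\neq0$. So $d\delta$ stays bounded away from zero, and $u/d\to0$.

Take an orthonormal eigenbasis of the compression of $\Sigma$ to $\operatorname{range}P_n^\perp$. Adjoin the $u-\operatorname{rank}P_n$ basis vectors $z$ with the smallest values of $\|V^\top z\|$. Then $P_n'^\perp\Sigma P_n'=P_n'^\perp\Sigma P_n$, so the penalty does not increase. Also $\|(P_n'-P_n)V\|_F^2\le u\|V\|_F^2/(d-u)\to0$. □

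### A.3 Proof of Proposition 1

*Proof.* Let $Q_t$ project onto the functions in the first summand whose Fourier transform is supported in $(-\infty,t]$. These projectors increase with $t$, and $Q_t=e^{itT}Q_0e^{-itT}$. Write $P=\Gamma\Gamma^*$ with $\Gamma$ an isometry, and set

$$S(t)=\Gamma^*Q_t\Gamma,\qquad A=\Gamma^*T\Gamma,\qquad Z=P^\perp T\Gamma,\qquad f(s)=\tfrac12\arcsin(2s-1).$$

*Step 1: the penalty limits the turn.* The range of $\Gamma$ lies in the domain of $T$, so $S$ is continuously differentiable. Put $C=P^\perp Q_t\Gamma$. From $T\Gamma=\Gamma A+Z$ we get

$$S'=i[A,S]+i(Z^*C-C^*Z),\qquad C^*C=S-S^2 .$$

Let $f_\epsilon(s)=\frac12\arcsin((1-\epsilon)(2s-1))$. It is smooth on $[0,1]$, and $f_\epsilon'(s)^2(s-s^2)\le1/4$. Hence $\|Cf_\epsilon'(S)\|_{\rm op}\le1/2$. Since $\operatorname{tr}(f_\epsilon'(S)[A,S])=0$,

$$\frac d{dt}\operatorname{tr}f_\epsilon(S)\le2\|Z\|_1\,\|Cf_\epsilon'(S)\|_{\rm op}\le\|Z\|_1 .$$

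Integrating and letting $\epsilon\to0$ gives

$$\operatorname{tr}f(S(w))-\operatorname{tr}f(S(-w))\le2w\|Z\|_1.\tag{10}$$

*Step 2: retention forces a turn.* Let $\Delta=S(w)-S(-w)\succeq0$. Pass from $S(-w)$ to $S(w)$ by adding the rank-one terms of a spectral decomposition of $\Delta$, one at a time. All intermediate matrices lie between $0$ and $I$.

Consider a term with eigenvalue $\rho$. By interlacing, adding it moves the eigenvalues upward across nonoverlapping subintervals of $[0,1]$. Their total length is the increase in trace, which is $\rho$. The derivative $f'(s)=1/(2\sqrt{s(1-s)})$ increases with $|s-\frac12|$. Its integral over these intervals is therefore at least

$$f\Big(\frac{1+\rho}2\Big)-f\Big(\frac{1-\rho}2\Big)=\arcsin\rho .$$

Summing over the terms and using (10) gives $\operatorname{tr}\arcsin\Delta\le2w\|Z\|_1$.

*Step 3: localization.* Let $\Pi=Q_w-Q_{-w}$. The operator $\Pi P\Pi$ has the same nonzero eigenvalues as $\Delta$. For fixed $y$, put $y_j=y+j\pi/w$. The isometries $U_{y_j}$ have mutually orthogonal ranges inside $\operatorname{range}\Pi$.

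In each of these ranges, choose an orthonormal basis that diagonalizes the compression of $P$. For each basis vector $e$, convexity of $\arcsin$ on $[0,1]$ gives $\arcsin\langle e,Pe\rangle\le\langle e,\arcsin(\Pi P\Pi)e\rangle$. Summing,

$$\sum_j\operatorname{tr}\arcsin(U_{y_j}^*PU_{y_j})\le\operatorname{tr}\arcsin\Delta\le2w\|Z\|_1 .$$

Integrate over $y\in[0,\pi/w]$, and note that $\|Z\|_1=\|P^\perp TP\|_1$. □

### A.4 Proof of Corollary 1

*Proof.* If $P_nB=B$ and $P_n$ has profile $r$, then (2) gives $\int F^{1/2}(I-r)F^{1/2}dx=0$. So $r=I_q$ on $[a,b]$, and $\mathcal A(r)=q(b-a)/4$. Theorem 1(a) and (b) give the lower bound.

For the upper bound, take $N$, $M$ and $H$ from Lemma 2 with $\rho=1$. Use blocks and cells as in Lemma 1, with $u\ell\to(1+\epsilon)qN(b-a)$. The averages $F_J$ and $F_c$ of $F_n$ over blocks and cells converge to $F$ in measure. Hence, outside a vanishing fraction of the blocks meeting $[a,b]$, we have $F_J^{-1/2}F_cF_J^{-1/2}=I+o(1)$ uniformly over $c\subset J$.

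In such a block, let $Z_i=1_{c_i}(\Sigma)B(|c_i|F_J)^{-1/2}$ and $Z=(Z_1,\dots,Z_M)$. Then $Z^\top Z=I+o(1)$, and this matrix is block diagonal. Retain the range of $Z(H\otimes I_q)$. It contains the columns of $1_J(\Sigma)B$, because $H\mathbf 1=\mathbf 1$.

Its projector is within $o(1)$ of $W(H\otimes I_q)W^\top$, where $W=Z(Z^\top Z)^{-1/2}$. Both projectors have bounded rank and lie under $1_J(\Sigma)$, where $\Sigma$ is within $\ell$ of a scalar. By Lemma 2 and (8), the penalty of this block is at most $(1+\epsilon)q\ell^2/(16N)+o(\ell^2)$.

In each remaining block, retain the range of $1_J(\Sigma)B$. This has rank at most $q$ and penalty at most $q\ell^2$. The sum over all blocks contains $B$ and eventually has rank at most $u$. By (8), it satisfies

$$\limsup u\,\mathcal C\le(1+\epsilon)^2q^2(b-a)^2/16 .$$

Apply Lemma 3 and let $\epsilon\to0$. □

### A.5 Proof of Theorem 2

*Proof.* The least-squares coefficient in the range of $P$ is $B_P=(P\Sigma P)^+\Sigma B$. It satisfies

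$$\|B_P-PB\|_F=\|(P\Sigma P)^+P\Sigma P^\perp B\|_F\le a^{-1}\mathcal C(P)^{1/2}\|B\|_F.\tag{11}$$

Also $s(P)=\operatorname{tr}(B^\top\Sigma B_P)$. So for any sequence with profile $r$ and vanishing penalty, (2) with $\varphi(x)=x$ gives $s(P_n)\to s(r)$.

Put $\mathcal L_\infty(r)=\mathcal R(s(r))+\kappa\mathcal A(r)^2$, and let $P_n$ be as in the theorem. Theorem 1(c) gives $\limsup\mathcal L(P_n)\le\inf\mathcal L_\infty$. In particular, $u\,\mathcal C(P_n)$ is bounded. By Theorem 1(a) and (b), every subsequence has a further subsequence with a profile $r$, along which $\liminf\mathcal L(P_n)\ge\mathcal L_\infty(r)$. Hence $r$ minimizes $\mathcal L_\infty$, and $\mathcal L(P_n)\to\min\mathcal L_\infty$.

To identify the minimizers, we show that for $0<\tau<\infty$,

$$r_\tau\text{ is the unique minimizer of }2\pi\tau\,\mathcal A(r)-s(r).\tag{12}$$

Fix $x$ and work in an eigenbasis of $G(x)$, with eigenvalues $g_i$. Strict convexity gives

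$$\tau\operatorname{tr}\arcsin r-\operatorname{tr}(Gr)\ \ge\ \sum_i(\tau\arcsin r_{ii}-g_ir_{ii}),$$

with equality only for diagonal $r$. Each summand has the unique minimizer $r_{ii}=\zeta(g_i/\tau)$ on $[0,1]$. This proves (12).

As $\tau$ runs over $[0,\infty]$, $s(r_\tau)$ moves continuously from $\int\operatorname{tr}G$ to $0$. Given any profile $r$, choose $\tau$ with $s(r_\tau)=s(r)$. We claim that $\mathcal A(r)\ge\mathcal A(r_\tau)$, with equality only if $r=r_\tau$. For $0<\tau<\infty$ this follows from (12), and for $\tau=\infty$ it is immediate. For $\tau=0$, the equation $s(r)=\int\operatorname{tr}G$ forces $r$ to be the identity on the range of $G$, which gives the claim. Every minimizer of $\mathcal L_\infty$ is therefore some $r_\tau$.

Finally, let $\mathcal R(s)=\text{const}-s$. The function $\mathcal A(r_\tau)$ is continuous, nonincreasing, and positive at zero. So $\pi\tau=\kappa\mathcal A(r_\tau)$ has exactly one positive root. At this root,

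$$\kappa\mathcal A(r)^2\ge\kappa\mathcal A(r_\tau)^2+2\pi\tau\{\mathcal A(r)-\mathcal A(r_\tau)\}.$$

Together with (12), this shows that $r_\tau$ is the only minimizer of $\mathcal L_\infty$. □

### A.6 Proof of Corollary 2

*Proof.* Let $\widehat\beta$ be the ordinary least-squares slope. After minimizing over the head, the empirical objective equals $-s(P)+\lambda\mathcal C(P)$ plus a term independent of $P$. Here $\widehat\Sigma$ replaces $\Sigma$, and $B=\widehat\beta$. Take $V=(\widehat\beta,\beta)$.

The matrix $n\widehat\Sigma$ is Wishart with $n-1$ degrees of freedom. We use Pillai & Yin (2014, Theorems 3.1 and 3.3). For each $\epsilon>0$, the following two statements hold with probability tending to one. The spectrum of $\widehat\Sigma$ lies in a fixed interval $[a,b]\subset(0,\infty)$. The eigenvalue distribution of $\frac n{n-1}\widehat\Sigma$ is within Kolmogorov distance $n^{-1+\epsilon}$ of the Marchenko–Pastur law of ratio $d/(n-1)$. Take $\epsilon<c$.

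The eigenbasis of $\widehat\Sigma$ may be taken Haar distributed and independent of the eigenvalues $x_i$. In that basis,

$$\beta_i=\xi_i/\|\xi\|,\qquad\widehat\beta_i=\beta_i+\omega z_i/\sqrt{nx_i},$$

where $\xi$ and $z$ are standard Gaussian vectors, independent of each other and of the eigenvalues. Replacing $\|\xi\|$ by $\sqrt d$ and $n$ by $d/\gamma$ changes $V$ by $o_p(1)$ in norm. It therefore changes the histogram by $o_p(1)$ in $L^1$. Lemma 4, applied conditionally on the eigenvalues, gives Condition 1 in probability with

$$F(x)=p(x)\begin{pmatrix}1+\gamma\omega^2/x&1\\1&1\end{pmatrix}.$$

Apply Theorem 2 along almost surely convergent subsequences. Since $g=xF_{11}$, we obtain, in probability,

$$(V^\top\widehat PV)_{ij}\to\int\zeta(g/\tau)\,\frac{F_{i1}F_{1j}}{F_{11}}\,dx .$$

The $(2,2)$ entry gives the first limit. By (11), $\widehat w=\widehat P\widehat\beta+o_p(1)$. Expanding $\|\widehat P\widehat\beta-\beta\|^2$ gives the second. □

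**Lemma 4** (Random directions). *Let $u\to\infty$. Suppose the eigenvalues $x_i$ lie in $[a,b]$, and their distribution is within Kolmogorov distance $\Delta_n=o(1/u)$ of a density $p_n$ on $[a,b]$, where $p_n\to p$ in $L^1$. Suppose that, in an eigenbasis, the rows of $\sqrt d\,V$ are independent $N(0,\Omega(x_i))$ with $\Omega$ continuous. If $\Delta_n\ll\delta\ll1/u$, then $F_n\to p\,\Omega$ in $L^1$ in probability.*

*Proof.* There are $O(1/\delta)$ bins. The histogram of the eigenvalues is thus within $O(\Delta_n/\delta)$ in $L^1$ of the bin averages of $p_n$. These averages tend to $p$, so $\mathbb EF_n\to p\,\Omega$.

A bin containing $d_j$ eigenvalues contributes $O(\sqrt{d_j}/d)$ to $\mathbb E\|F_n-\mathbb EF_n\|_{L^1}$. By Cauchy–Schwarz, the total is $O((d\delta)^{-1/2})$. This tends to zero because $\Delta_n\ge1/(2d)$. □

### A.7 Proof of Corollary 3

*Proof.* By the spectral theorem and inner regularity, $T$ is multiplication by $x$ on

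$$\bigoplus_jL^2(E_j)\ \oplus\ \bigoplus_jL^2(\nu_j).$$

Here $E_j=\{m\ge j\}$, and each $\nu_j$ is a finite measure supported on a compact Lebesgue-null set. Every finite-rank projector satisfies

$$\|[P,T]\|_1=2\|P^\perp TP\|_1\le2\sqrt{\operatorname{rank}P}\ \|P^\perp TP\|_F .$$

It therefore suffices to prove the first lower bound and to attain the second.

Fix $k$, and put $F=\operatorname{diag}(1_{E_1},\dots,1_{E_k})$. Embed the first $k$ absolutely continuous summands in $L^2(\mathbb R;\mathbb C^k)$, and let $\mathcal N$ be the sum of all other summands. If $P_n\to I$ strongly, then $U_y^*P_nU_y\to\int\chi_y^2F\,dx$. Proposition 1 and two applications of Fatou's lemma give

$$\liminf\|P_n^\perp TP_n\|_1\ge\frac14\sum_{j\le k}|E_j|.$$

Letting $k\to\infty$ proves the first bound.

For attainment, assume $\int m<\infty$ and fix $k$ again. The proof of Lemma 1 uses only (7) and the fact that, for $f\in\mathcal D_n$, the function $1_cf$ lies in $\mathcal D_n$ and in the spectral subspace of $c$. It therefore applies with $\mathcal D_n=\mathcal H_F$, $\Sigma=x$ and $r=F$. On the first $k$ absolutely continuous summands, it gives projectors of rank at most $u$ with $\limsup u\,\mathcal C\le(\frac14\int m)^2$. They converge weakly, and hence strongly, to the identity there.

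On each $L^2(\nu_j)$ with $j\le k$, project onto the functions that are constant on the intervals of a grid of mesh $1/u$. These projectors converge strongly to the identity. Only $o(u)$ intervals meet a compact null set, so the rank is $o(u)$ and the penalty is $o(1/u)$. Add these projectors to the previous ones, and choose a diagonal sequence with $k\to\infty$. □
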